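# Causality Squares the Worst-Case Delay Budget of Network Flow Watermarking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flow watermark is written by delaying packets, and the embedder must act before it sees the arrivals to come. We determine the worst-case cost of this restriction up to constant factors. The benchmark is a clairvoyant scheme, whose embedder and decoder both know the entire host trace and which delays no packet by more than $b$. We compare it with a causal embedder that has budget $B\ge b$ and a blind decoder.

We treat two channels without packet loss or insertion. The first is slotted, with a shared clock, jitter of at most half a slot, and arbitrary traffic. The second adds independent Gaussian jitter to each inter-packet delay (IPD), and the host IPDs lie in a fixed, sufficiently wide compact interval of positive values. For both channels there are constants $\kappa,K>0$ such that the worst-case rate loss is $\Theta((b/B)^2)$ per packet when $B\le\kappa b^2$, and exactly zero when $B\ge Kb^2$. Matching the clairvoyant scheme on all hosts therefore takes a budget of order $b^2$.

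On the slotted channel the upper bound is attained by one explicit deterministic embedder, on every finite trace and for every message, with no traffic model and no overflow. The lower bound uses Markov-modulated traffic, chosen according to $b$ and $B$, whose law the causal embedder knows. Statistical invisibility is not imposed, and the constants are not optimized.

## I. Introduction

Network flow watermarking writes an identifier into packet timing so that a flow can be recognized elsewhere in the network [2], [3]. Quantization index modulation (QIM) [4] is a natural tool for this task. Its theoretical support is Costa's theorem [5], by which a Gaussian host known in advance to the embedder costs no capacity. A flow embedder has no such knowledge. It learns about future traffic only by holding packets back, and the application limits how long it may hold them.

Cao, Cheng and Liu [1] took this mismatch with Costa's setting as their point of departure. They showed that a fixed dual-lattice QIM rule with step $\Delta$ has a stable buffer when $\Delta$ is below four times the mean IPD, and an unstable one when it is above. They left open the effect of a finite budget, operation under overload, and traffic with an unknown or drifting mean. Their result concerns one rule, so it also leaves open what causality itself costs.

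We ask three questions about all embedders. (i) Can one causal embedder respect a hard budget on arbitrary traffic and carry nearly as much as a scheme that knows the traffic in advance? (ii) How much extra delay removes the loss altogether? (iii) Do the answers survive Gaussian jitter?

One might expect a constant factor in delay to suffice, since extra delay can be spent on lookahead. A rough calculation shows why it does not. When the packet rate changes by a small amount $\alpha$, a clairvoyant embedder has already filled or emptied its buffer, and it gains order $b\alpha$ nats. A causal embedder sees the change only about $B$ packets ahead and gains order $B\alpha^2$. Changes of size $b/B$, about $B$ packets apart, thus open a gap of order $(b/B)^2$ per packet. On the other hand, confining the delay to a range $b$ costs the clairvoyant scheme order $1/b^2$ per packet. The two effects balance at $B\asymp b^2$.

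Our contributions make this balance rigorous.

1. **A universal causal embedder** (Theorem 1). On the slotted channel, an explicit scheme with budget $B$ comes within $K(b/B)^2$ bits per packet of the clairvoyant optimum, simultaneously for all $b\le B$. It loses nothing when $B\ge Kb^2$. The guarantee holds for every finite trace and every message, with an absolute constant $K$.
2. **A matching barrier** (Theorem 2). On both channels, whenever $b\le B\le\kappa b^2$, some Markov-modulated host forces every causal embedder to lose at least $\kappa(b/B)^2$ nats per packet.
3. **The same law under Gaussian jitter** (Theorem 3). The upper bounds hold, as asymptotic rates, in the jitter model of [1]. The host may be any process whose IPDs lie in a fixed compact interval of positive values.

Section II reviews related work and Section III defines the model. Section IV constructs the universal embedder. Section V proves the barrier, treats Gaussian jitter, and assembles the law. Section VI concludes.

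## II. Related Work

### A. Network flow watermarking

Wang and Reeves [2] embedded bits by quantizing IPDs, and RAINBOW [3] gives the detector the original timings. Interval-based schemes encode bits by moving packets between neighboring time intervals [6]. Our embedder does this too, as one of two layers.

On the information-theoretic side, Ezzeddine and Moulin [7] applied Shannon's causal strategies to queue-based stegocodes. Soltani et al. [8] obtained invisible fingerprints on Poisson flows, using a backlog that grows with the length of the flow. These two works assume a known traffic law and require invisibility. We assume no law and do not require invisibility.

### B. Causal side information

For an additive host with a power constraint, Erez, Shamai and Zamir [9] showed that causality costs about $0.254$ bit per symbol, in the limit of strong interference and high signal-to-noise ratio. Our results at $B=b$ give a counterpart for flows, namely a worst-case loss of constant order per packet for large $b$. The dependence on $B/b$ is particular to flows, where one budget limits both distortion and lookahead.

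### C. Online scheduling

Maximizing a concave reward under deadlines is the speed-scaling problem of Yao, Demers and Shenker [10]. Our splitting of each batch over two frames is a form of their average-rate rule. Inverse-square delay trade-offs go back to Berry and Gallager [11].

Lifshits and Setterqvist [12] compared offline and adaptive tracking of a Wiener process within a band. Both energies are of order the inverse square of the width, so causality costs only a constant factor in width there. Baby and Wang [13] studied the related problem of online forecasting under a total-variation bound.

### D. The price of causality for flows

A scheduler may adapt freely to its input. A watermark embedder must also let a blind decoder follow each adaptation, and this consumes payload. If each frame of length $B$ wasted order $\log B$ bits, the threshold $b^2$ would be out of reach of our argument. We avoid that waste by making the adaptation itself carry message bits. To our knowledge, no earlier work gives a trace-by-trace guarantee against the clairvoyant optimum or identifies the quadratic threshold.

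## III. A Model of Budgeted Embedding

### A. Schedules and causality

Packets arrive at times $t_1\le t_2\le\cdots$ and are released in order at times $s_1\le s_2\le\cdots$. All times are nonnegative, and $t_0=s_0=0$. Packets are neither inserted nor lost.

| Symbol | Meaning |
|---|---|
| $d_i=t_i-t_{i-1}$ | host IPD |
| $x_i=s_i-s_{i-1}$ | transmitted IPD |
| $y_i$ | received IPD |
| $\delta_i=s_i-t_i$ | dwell, so that $x_i-d_i=\delta_i-\delta_{i-1}$ |
| $b$, $B$ | clairvoyant and causal budgets, integers with $1\le b\le B$ |

An embedder has *budget* $B$ if $0\le\delta_i\le B$ always. It is *causal* if its releases up to any time depend only on the arrivals up to that time, the message, and a random key shared with the decoder. A decoder is *blind* if it sees only the received flow and the key. In a *clairvoyant* scheme, both ends know the whole host trace in advance.

### B. Basic assumptions

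Each result uses one of two channels.

**Assumption 1 (Bounded jitter).** Arrival times are integers, counted in slots, and the decoder shares the slot clock. Apart from a known latency, the network shifts each release time by an arbitrary amount in $[-\frac12,\frac12)$. A code must work for all such shifts.

Integer release times are then recovered exactly. Other release times cannot help, because the network may round them to integers. We may therefore take $y_i=x_i\in\mathbb N_0$. As in [1], zero IPDs are allowed. With slot length $\Delta/2$, this alphabet is the union of the two lattices used there.

**Assumption 2 (Gaussian jitter).** Times are real and $y_i=x_i+\xi_i$, where the $\xi_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$.

### C. Benchmarks

Under Assumption 1, let $N_b(\mathbf t)$ be the number of integer schedules with budget $b$ for the trace $\mathbf t=(t_1,\dots,t_n)$. A clairvoyant scheme can send $N_b(\mathbf t)$ messages without error. With $M$ equiprobable messages, no scheme of budget $b$ succeeds on $\mathbf t$ with probability above $N_b(\mathbf t)/M$.

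A *host* is a random process $(d_i)$ independent of the message, key and jitter. A rate $R$, in nats per packet, is *achievable* if $\lceil e^{nR}\rceil$ equiprobable messages can be decoded from $y_1,\dots,y_n$ with average error tending to zero. Packets after the coded ones are delayed by exactly the budget.

Let $R_{\rm cl}(b)$ be the supremum of achievable rates for clairvoyant schemes. Let $R_{\rm ca}(B)$ be the supremum for causal embedders with blind decoders.

## IV. A Universal Causal Embedder

This section uses Assumption 1.

### A. The embedding rule

Let $L=\lfloor B/3\rfloor$, and assume $L\ge32$ until the proof of Theorem 1. Frame $j\in\mathbb Z$ consists of the slots in $((j-1)L,jL]$. Batch $j$ consists of the $n_j$ packets that arrive in it. For $x\ge0$ define

$$
\theta(x)=\ln\Big(1+\frac xL\Big),\quad F(x)=x\ln\Big(1+\frac Lx\Big)+L\theta(x),\quad v(x)=\frac{x(x+L)}L,\quad \lambda(x)=\frac{xL}{x+L},
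$$

with $F(0)=0$. Then $F'(x)=\ln(1+L/x)$, $F''=-1/v$, $v=\lambda e^{2\theta}$, and $\lambda(x)\le\min(x,L)$.

There are $\binom{m+L-1}{m}$ placements of $m\ge1$ ordered packets in a frame. The standard Stirling bounds for binomial coefficients give

$$
\frac{e^{F(m)}}{\sqrt{8v(m)}}\le\binom{m+L-1}{m}\le e^{F(m)}. \tag{1}
$$

Put

$$
\Lambda(m)=\Big\lfloor\log_2\binom{m+L-1}{m}\Big\rfloor,\qquad k(x)=\max\Big\{0,\Big\lfloor\log_2\frac{\sqrt{v(x)}}4\Big\rfloor\Big\},\qquad k(0)=0 .
$$

The function $k$ is nondecreasing, and $2^{k(x)}\ge\sqrt{v(x)}/8$. Since $v(2x)\le4v(x)$, we also have $k(2x)\le k(x)+1$.

The embedder releases the first $u_j$ packets of batch $j$ in frame $j+1$ and the rest in frame $j+2$. Frame $j+1$ thus carries $m_j=n_{j-1}-u_{j-1}+u_j$ packets. At the end of frame $j$ the embedder takes two steps.

1. **QIM on the count.** Set $k_j=k(n_j/2)$. Among the $2^{k_j}$ consecutive integers starting at $\lceil n_j/2\rceil$, choose $u_j$ so that $m_j \bmod 2^{k_j}$ spells the next $k_j$ message bits.
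2. **Placement.** If $m_j\ge1$, set $r_j=k(m_j)-k_j$. Form a string of $\Lambda(m_j)$ bits consisting of $r_j$ ones, a zero, and then further message bits. In frame $j+1$, use the placement whose lexicographic index is this string. This is enumerative coding [14].

We check that the rule is well defined. If $k_j\ge1$, then $n_j/2\ge1$. Since $v(x)\le2x^2$ for $x\ge1$, it follows that $2^{k_j}\le\sqrt{v(n_j/2)}/4\le n_j/4$. So in all cases $\varepsilon_j=u_j-n_j/2$ satisfies

$$
0\le\varepsilon_j\le\min\Big\{\frac{n_j}2,\ \frac12+\frac{n_j}4,\ \sqrt{v(n_j)}\Big\}. \tag{2}
$$

In particular $u_j\le n_j$. Next, $m_j\ge n_j/2$ gives $r_j\ge0$, and it shows that $k_j=0$ when $m_j=0$. The header fits because $2^{k(m)+1}\le m+1\le\binom{m+L-1}{m}$ for $m\ge1$.

The rule is causal, and every dwell is below $3L\le B$. The decoder counts $m_j$, computes the placement index, and reads $r_j$ from it. It then knows $k_j$ and recovers both groups of message bits.

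### B. The payload

Let $\bar m_j=(n_{j-1}+n_j)/2$, and call $j$ *active* if $\bar m_j>0$. For active $j$ put

$$
J_j=F(\bar m_j)-\frac{F(n_{j-1})+F(n_j)}2,\qquad Z_j=\frac{|n_j-n_{j-1}|}{2\sqrt{v(\bar m_j)}},\qquad \eta_j=|\theta(n_j)-\theta(n_{j-1})|.
$$

Here $J_j$ is the payload gained by averaging two batches. It will pay for every cost that grows with the burstiness of the trace.

**Lemma 1 (Smoothing gain).** For active $j$:

- (a) $J_j\ge Z_j^2/2$;
- (b) if $\eta_j\ge3$, then $\eta_j\le4J_j/L$;
- (c) if $\eta_j\le3$, then $\eta_j\le4Z_j\sqrt{\lambda(\bar m_j)}/L$.

*Proof.* Let $h=|n_j-n_{j-1}|/2$. Since $1/v$ is convex,

$$
J_j=\frac12\int_{-h}^{h}\frac{h-|z|}{v(\bar m_j+z)}\,dz\ge\frac{h^2}{2v(\bar m_j)},
$$

which is (a).

The function $F-L\theta$ is concave, so $J_j$ is at least the corresponding gap for $L\theta$. That gap equals $L\ln\cosh(\eta_j/2)$, which is at least $L(\eta_j/2-\ln2)$. This gives (b).

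For $\eta_j\le3$ we have $\eta_j/4\le\tanh(\eta_j/2)=h/(\bar m_j+L)=Z_j\sqrt{\lambda(\bar m_j)}/L$, which is (c). ∎

**Lemma 2 (Payload).** For every finite trace and every message, the number $\ell$ of embedded message bits satisfies

$$
\ell\ln2\ge\sum_jF(n_j)+\sum_{j\ \rm active}\Big(\frac{J_j}2-61\Big).
$$

*Proof.* Fix an active $j$. If $m_j\ge1$, frame $j+1$ carries $\Lambda(m_j)+k(m_j)-2r_j-1$ message bits. By (1) and $2^{k}\ge\sqrt v/8$, this is at least

$$
F(m_j)-5-2r_j\ln2 \tag{3}
$$

nats. The count layer has cancelled the factor $\sqrt{v}$ in (1). If $m_j=0$, then (3) is a valid lower bound with $r_j=0$.

*The header.* Since $m_j\le2\bar m_j$, we have $r_j\le2+k(\bar m_j)-k(n_j)$. If $n_j\ge\bar m_j/2$, this is at most $3$. Otherwise $Z_j\ge\sqrt{\lambda(\bar m_j)}/2$, and $v=\lambda e^{2\theta}$ gives

$$
k(\bar m_j)\ln2\le\max\{0,\ln(2Z_j)\}+\theta(\bar m_j)\le Z_j+\theta(\bar m_j).
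$$

Also $k(n_j)\ln2\ge\theta(n_j)-4\ln2$. This is trivial for $n_j=0$, and it follows from $\lambda(n_j)\ge\frac12$ for $n_j\ge1$. In every case, therefore,

$$
r_j\ln2\le5+Z_j+\eta_j. \tag{4}
$$

*The perturbed count.* For $x\ge0$ and $y>0$, the inequality $\ln z\le z-1$ gives

$$
F(y)+F'(y)(x-y)-F(x)=x\ln\frac{x(y+L)}{y(x+L)}+L\ln\frac{y+L}{x+L}\le\frac{L(x-y)^2}{y(x+L)}.
$$

Take $y=\bar m_j$ and $x=m_j=y+\varepsilon_j-\varepsilon_{j-1}$. By (2), $x+L\ge(y+L)/2$ and $(x-y)^2\le v(2y)\le4v(y)$. Hence

$$
F(m_j)\ge F(\bar m_j)+F'(\bar m_j)(\varepsilon_j-\varepsilon_{j-1})-8. \tag{5}
$$

Next, apply $|\ln p-\ln q|\le|p-q|/\sqrt{pq}$ with $p=x/(x+L)$ and $q=y/(y+L)$. For all $x,y>0$ it gives

$$
|F'(x)-F'(y)|\le\frac{|x-y|}{\sqrt{v(x)v(y)}}.
$$

Put $\beta_j=\varepsilon_jF'(n_j)$, with $\beta_j=0$ if $n_j=0$. Using (2) for $j$ and for $j-1$,

$$
F'(\bar m_j)(\varepsilon_j-\varepsilon_{j-1})\ge\beta_j-\beta_{j-1}-2Z_j. \tag{6}
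$$

*Summation.* By (3)–(6), frame $j+1$ carries at least

$$
F(\bar m_j)+\beta_j-\beta_{j-1}-23-4Z_j-2\eta_j
$$

nats. Lemma 1 and $L\ge32$ give $4Z_j\le32+J_j/4$ and $2\eta_j\le6+J_j/4$. Now sum over active $j$. The $\beta$ terms telescope to zero, and $\sum F(\bar m_j)=\sum F(n_j)+\sum J_j$. ∎

### C. Comparison with the clairvoyant optimum

**Lemma 3 (Counting schedules).** Put $z_j=b^2\lambda(n_j)/L^2$. Then

$$
\ln N_b(\mathbf t)\le\sum_jF(n_j)+b\sum_{j\ \rm active}\eta_j+\sum_{j:\,n_j>0}\ln\big(2\sqrt{z_j}\big).
$$

*Proof.* We generate a random schedule batch by batch. Let $c_j$ be the maximum of $jL$ and all release times in batches up to $j$. Generate the releases of a nonempty batch $j$ by starting at $c_{j-1}$ and adding $n_j$ independent gaps. Each gap takes the value $a\in\mathbb N_0$ with probability $p_j(1-p_j)^a$, where $p_j=n_j/(n_j+L)$.

Consider any schedule with budget $b$. Its gaps are nonnegative, and $e_j=c_j-jL$ lies in $[0,b]$. The gaps of batch $j$ sum to at most $c_j-c_{j-1}=L+e_j-e_{j-1}$. We have $1-p_j=e^{-\theta(n_j)}$ and $p_j^{n_j}(1-p_j)^L=e^{-F(n_j)}$. So the schedule has probability at least

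$$
\exp\Big(-\sum_jF(n_j)-\sum_j\theta(n_j)(e_j-e_{j-1})\Big)\ge\exp\Big(-\sum_jF(n_j)-b\sum_{j\ \rm active}\eta_j\Big).
$$

Empty batches contribute zero to the sums on the left, and the inequality is summation by parts.

We now bound the total probability of these schedules. The last packet of each nonempty batch must fall in a prescribed set of $b+1$ slots. Given the earlier batches, its release time is a shifted negative binomial variable with variance $L^2/\lambda(n_j)$. This law is log-concave. A log-concave law on $\mathbb Z$ with variance $V$ has all atoms at most $2/\sqrt{1+4V}\le V^{-1/2}$ [15]. The conditional probability is therefore at most $(b+1)\sqrt{\lambda(n_j)}/L\le2\sqrt{z_j}$.

Multiplying these bounds and dividing by the lower bound for one schedule proves the lemma. ∎

The second sum in Lemma 3 bounds the gain from foresight. The third measures the cost of a tight budget, and it becomes very negative when $b^2/L$ is small.

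**Theorem 1 (Universal embedding).** Under Assumption 1 there is an absolute constant $K$ with the following property. For each $B$ there are a deterministic causal embedder with budget $B$ and a blind decoder such that, on every trace $\mathbf t$ of $n$ packets and for every infinite message, the decoder outputs the first $\ell$ message bits, where for all $1\le b\le B$,

$$
\ell\ge\log_2N_b(\mathbf t)-Kn\,(b/B)^2,\qquad\text{and}\qquad \ell\ge\log_2N_b(\mathbf t)\ \text{ if } B\ge Kb^2 .
$$

*Proof.* If $B<96$, embed nothing. Since $N_b\le(b+1)^n$, the first claim holds for large $K$, and the second is vacuous. Otherwise use the rule above, for which $B\le4L$.

Suppose $L<8b$. The releases of batch $j$ lie in $L+b$ slots, so (1) gives

$$
N_b\le\prod_j\binom{n_j+L+b-1}{n_j}\le(1+b/L)^n\,e^{\sum_jF(n_j)}.
$$

At most $2n$ indices are active, so Lemma 2 bounds the loss by $(122+\ln5)n$ nats. Since $b/B>1/32$, the first claim follows. The second is again vacuous for large $K$.

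Suppose $L\ge8b$. Lemma 1 gives

$$
b\eta_j\le\frac{J_j}2+\frac{16b^2\lambda(\bar m_j)}{L^2}.
$$

For $\eta_j\ge3$ this follows from (b). For $\eta_j\le3$ it follows from (a), (c) and the inequality of arithmetic and geometric means.

Now $\lambda(\bar m_j)\le\lambda(n_{j-1})+\lambda(n_j)$, and there are at most twice as many active indices as nonempty batches. Lemmas 2 and 3 therefore yield

$$
\ln N_b-\ell\ln2\le\sum_{j:\,n_j>0}\phi(z_j),\qquad \phi(z)=122+32z+\ln(2\sqrt z).
$$

There are absolute constants $z_0,K_0>0$ such that $\phi\le0$ on $(0,z_0]$ and $\phi(z)\le K_0z$ for all $z>0$. The bound $z_j\le n_jb^2/L^2$ gives the first claim. The bound $z_j\le b^2/L$ gives the second. ∎

The embedder cannot overflow, so it needs no stability condition and no estimate of the mean IPD. When traffic becomes dense, its payload per packet falls. The theorem says that the clairvoyant payload falls with it.

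## V. The Quadratic Barrier and Gaussian Jitter

In this section $c$ and $C$ denote positive constants that may change from line to line. They depend only on the channel and on a fixed compact interval of mean IPDs. A term $O(1)$ is bounded uniformly in $n$ and in the trace, but may depend on the budgets.

### A. The host-free channel

Let $W_x$ be the law of $y_i$ given $x_i=x$. Define the capacity-cost function and its tangents by

$$
g(\mu)=\sup_{X\ge0,\ \mathbb EX\le\mu}I(X;Y),\qquad T_\mu(x)=g(\mu)+g'(\mu)(x-\mu).
$$

**Lemma 4 (Regularity).** Under either assumption, $g$ is concave, increasing and differentiable on $(0,\infty)$. For each $\mu>0$ there is an input law $P_\mu$ with mean $\mu$ and output law $Q_\mu$ such that

- (a) $D(W_x\|Q_\mu)\le T_\mu(x)$ for all inputs $x$, with equality $P_\mu$-almost surely.

Moreover, for $\mu,\mu'$ in a compact subinterval of $(0,\infty)$:

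- (b) $c|\mu-\mu'|\le|g'(\mu)-g'(\mu')|\le C|\mu-\mu'|$;
- (c) $P_\mu$ has variance at least $c$ and fourth moment at most $C$;
- (d) $\imath_\mu(x,y)=\ln\frac{dW_x}{dQ_\mu}(y)$ has variance at most $C(1+x^4)$ under $W_x$.

*Proof.* Under Assumption 1, $P_\mu$ is geometric and $g(\mu)=(1+\mu)\ln(1+\mu)-\mu\ln\mu$. All the claims follow by direct computation.

Under Assumption 2, set $\psi(\theta)=\sup\{I(X;Y)-\theta\,\mathbb EX\}$ for $\theta>0$. Since $I(X;Y)\le C+\ln(1+\mathbb EX)$, we may restrict the supremum to a weakly compact set of laws with bounded mean. On this set the mean is lower semicontinuous. The information is continuous, because the output densities are uniformly bounded, converge pointwise, and have bounded first absolute moments. So there is a maximizer $P^\theta$, with mean $m(\theta)$ and output law $Q^\theta$.

Perturbing $P^\theta$ toward a point mass gives the usual optimality condition, as in [16]:

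$$
D(W_x\|Q^\theta)\le\psi(\theta)+\theta x,\quad\text{with equality }P^\theta\text{-a.s.} \tag{7}
$$

For any input law $P'$ with finite mean and output law $Q'$, it follows that

$$
I(P')-\theta\,\mathbb E_{P'}X\le\psi(\theta)-D(Q'\|Q^\theta), \tag{8}
$$

with equality if $P'\ll P^\theta$.

For such $P'$ and $z<\theta$, data processing gives $\psi(\theta-z)\ge\psi(\theta)+z\,\mathbb E_{P'}X-D(P'\|P^\theta)$. Maximizing over $P'$ by the Gibbs variational formula,

$$
\ln\mathbb E_{P^\theta}e^{zX}\le\psi(\theta-z)-\psi(\theta). \tag{9}
$$

So each moment of $P^\theta$ is locally bounded in $\theta$.

Next, $\psi(\theta)>0$. Otherwise the point mass at zero would be a maximizer, and (7) would give $x^2/(2\sigma^2)\le\theta x$ for all $x$. Since $\psi$ is nonincreasing and $\psi(\theta)\le\frac12\ln(1+\operatorname{Var}X/\sigma^2)$, the variance of $P^\theta$ is locally bounded below.

Let $\theta,\theta'$ lie in a compact set and put $z=\theta-\theta'$. The moment bounds and Hölder's inequality give $\mathbb E_{P^\theta}|X-m(\theta)|\ge c$. Using $e^u\ge1+u+\frac12\max(u,0)^2$, the left side of (9) is at least $zm(\theta)+cz^2$. Adding the same inequality with $\theta$ and $\theta'$ exchanged gives

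$$
cz^2\le z\,(m(\theta')-m(\theta)).
$$

Applying (8) in both directions gives

$$
D(Q^{\theta'}\|Q^\theta)\le z\,(m(\theta')-m(\theta)).
$$

By Cauchy–Schwarz and the second-moment bounds, $|m(\theta')-m(\theta)|$ is at most $C$ times the Hellinger distance between the two output laws. It is therefore at most $C\sqrt{D(Q^{\theta'}\|Q^\theta)}$. Thus $m$ is decreasing and locally bi-Lipschitz.

We also have $0<\psi(\theta)\le\psi(1)+(1-\theta)m(\theta)$, and $\psi(\theta)\to\infty$ as $\theta\to0$. Hence $m$ maps $(0,\infty)$ onto itself. For $\mu=m(\theta)$ take $P_\mu=P^\theta$. The line $\psi(\theta)+\theta x$ lies above $g$ and touches it at $\mu$, so $g$ is concave with $g'=m^{-1}$. This proves (a)–(c).

Finally, the density of $Q_\mu$ lies between $c\,e^{-(|y|+2\mu)^2/(2\sigma^2)}$ and $C$, which gives (d). ∎

Part (a) supplies our converse tool. Fix a host trace, any random schedule within a budget, and any means $\mu_i$. With $\bar x_i=\mathbb Ex_i$,

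$$
I(X^n;Y^n)\le\sum_{i=1}^nT_{\mu_i}(\bar x_i)-D\Big(P_{Y^n}\,\Big\|\,\prod_iQ_{\mu_i}\Big). \tag{10}
$$

For achievability we use threshold decoding with a hidden *mode* $\omega$, taken from a finite set. A mode specifies:

- which of the $n$ packets are coded;
- means $\mu_i$ for them in a fixed compact interval, defining $P_\omega=\prod P_{\mu_i}$;
- a set $E_\omega$ of permitted words, with $P_\omega(E_\omega)>0$ and entries bounded independently of $n$ and $\omega$;
- a weight $\pi_\omega>0$, where $\sum_\omega\pi_\omega\le1$.

The key assigns an independent random array to each message. The array contains one word $X^\omega\sim P_\omega(\cdot\mid E_\omega)$ per mode, and words in the same array may be dependent. The embedder chooses a mode using the host and the array of its message. It then sends $X^\omega$, whose *value* is

$$
\sum_iT_{\mu_i}(X_i^\omega)+\ln P_\omega(E_\omega)+\ln\pi_\omega. \tag{11}
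$$

**Lemma 5 (Blind decoding).** If the value of the transmitted word is at least $nR-o(n)$ with probability tending to one, then every rate $R'<R$ is achievable with a blind decoder.

*Proof.* Score each word by (11), with $\imath_{\mu_i}(X_i^\omega,y_i)$ in place of $T_{\mu_i}(X_i^\omega)$. Decode to a message that has a word of score above $n(R+R')/2$.

Condition on the host and the arrays. By Lemma 4(a) and (d), the score of the transmitted word has mean (11) and variance $O(n)$. So it passes the threshold with probability tending to one.

The array of a wrong message is independent of $y^n$, and $\mathbb E_{P_\mu}e^{\imath_\mu(X,y)}=1$ for each $y$. Hence $\mathbb E\sum_\omega e^{\rm score}\le\sum_\omega\pi_\omega\le1$ for that message. By Markov's inequality and a union bound, some wrong message passes with probability at most $e^{-n(R-R')/2}$. ∎

### B. The barrier

**Theorem 2 (Quadratic barrier).** Under either assumption there is $\kappa>0$, depending only on the channel, with the following property. Whenever $b\le B\le\kappa b^2$, some stationary ergodic host with IPDs in $\{2,3\}$, driven by an irreducible finite-state Markov chain, satisfies

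$$
R_{\rm cl}(b)-R_{\rm ca}(B)\ge\kappa\,(b/B)^2 .
$$

This remains true if the decoder of the causal scheme is told the host and the decoder of the non-causal scheme is blind.

*Proof.* Let $\gamma\in(0,1]$ be a constant to be chosen. The constants $c,C$ below do not depend on it. Put

$$
S=\Big\lceil\frac B{\gamma b}\Big\rceil,\qquad H=\Big\lceil\frac B{\gamma^2}\Big\rceil,\qquad\alpha=\frac{g'(2)-g'(3)}S .
$$

Then $c\gamma b/B\le\alpha\le C\gamma b/B$ and $1/H\le C\alpha$. The hypothesis gives $b\ge1/\kappa$, so we may assume $b$ is large.

*The host.* Divide the packets into blocks of $H$. Let $\zeta_j$ be a stationary simple random walk on $\{0,\dots,S\}$ that always steps inward from an endpoint. It is at an endpoint with probability $1/S$.

Give block $j$ the slope $\theta_j=g'(3)+\alpha\zeta_j$, and define $\mu_j\in[2,3]$ by $g'(\mu_j)=\theta_j$. The $i$-th IPD of the block is $\lfloor i\mu_j\rfloor-\lfloor(i-1)\mu_j\rfloor$. Starting at a uniform position in block $0$ makes the host stationary and ergodic.

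The mean IPD of block $j$ is $a_j=\lfloor H\mu_j\rfloor/H$, which is within $1/H$ of $\mu_j$. The first $i$ IPDs of the block sum to within $1$ of $ia_j$. Put $\bar g=\mathbb E\,g(a_j)$.

*Causal schemes.* Condition on the whole modulating chain. In (10), give packet $i$ the tangent $T_i=T_{\mu_j}$, where $j$ is the block containing packet $i+B$. Let $\vartheta_i$ be its slope, and let $\bar\delta_i$ be the conditional mean dwell. Summation by parts gives

$$
\sum_iT_i(\bar x_i)=\sum_iT_i(d_i)-\sum_i\bar\delta_i(\vartheta_{i+1}-\vartheta_i)+O(1). \tag{12}
$$

Packet $i$ leaves by time $t_i+B<t_{i+B}$. By causality, $\bar\delta_i$ is therefore determined by the chain up to packet $i+B$. Given that history, $\vartheta_{i+1}-\vartheta_i$ has mean zero unless packet $i+B$ ends a block with the walk at an endpoint. This exception has probability $1/(HS)$. So the last sum in (12) has expectation at most $nB\alpha/(HS)\le CnB\alpha^2/H$ in absolute value.

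In block $j$, the first $H-B$ packets use $T_{\mu_j}$ and the last $B$ use $T_{\mu_{j+1}}$. Replacing each $d_i$ by $a_j$ changes the block's sum by at most $\alpha$. By Lemma 4(b), $T_\mu(a_j)\le g(a_j)+C(\mu-a_j)^2$. The block thus contributes at most $Hg(a_j)+C(B\alpha^2+\alpha)$.

Fano's inequality now gives, even for a decoder that knows the host,

$$
R_{\rm ca}(B)\le\bar g+C(B\alpha^2+\alpha)/H. \tag{13}
$$

*A non-causal scheme.* The mode consists of the starting position and the walk up to the block after the one containing packet $n$. There are at most $H(S+1)2^{n/H+2}$ modes, and we weight them equally.

Leave block $0$ uncoded, with constant dwell $e_0=\lfloor b/2\rfloor$, and code the complete blocks that follow. For $j\ge1$, the target dwell at the end of block $j$ is

$$
e_j=\begin{cases}3b/4,&\theta_j>\theta_{j+1},\\ b/4,&\theta_j<\theta_{j+1}.\end{cases}
$$

In block $j$ use the mean $\mu'_j=a_j+(e_j-e_{j-1})/H\in[1,4]$. Let $E_\omega$ be the event that all partial sums of the centered coded IPDs lie in $[-b/8,b/8]$. On this event the dwell stays within $b/8+1$ of $[b/4,3b/4]$. The budget $b$ is therefore respected when $b\ge8$.

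To bound $P_\omega(E_\omega)$, cut the word into stretches of $\lfloor c_1b^2\rfloor\ge1$ packets. By Lemma 4(c), the centered sum $U$ of a stretch satisfies $\mathbb EU^4\le C(\mathbb EU^2)^2$. By Hölder's inequality, $U$ takes either prescribed sign with probability at least $(\mathbb EU^2)^2/(4\,\mathbb EU^4)\ge c_0$, for a constant $c_0>0$. For small $c_1$, Kolmogorov's inequality shows that the stretch strays more than $b/16$ from its starting point with probability at most $c_0/2$.

So with probability at least $c_0/2$, a stretch stays within $b/16$ of its start and has net displacement in the direction of zero. If all stretches do so, then $E_\omega$ holds. Hence

$$
\ln P_\omega(E_\omega)\ge-Cn/b^2-O(1).
$$

Between $a_j$ and $\mu'_j$, the derivative $g'$ is within $Cb/H$ of $\theta_j$. This has two consequences. First, on $E_\omega$, summation by parts shows that the sum of tangents in (11) is at least

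$$
\sum_j\Big[Hg(\mu'_j)-\frac b8\Big(\alpha+\frac{Cb}H\Big)\Big]-O(1).
$$

Second, $Hg(\mu_j')\ge Hg(a_j)+\theta_j(e_j-e_{j-1})-Cb^2/H$. The choice of targets gives

$$
\sum_j\theta_j(e_j-e_{j-1})=\sum_j\Big(e_j-\frac b2\Big)(\theta_j-\theta_{j+1})+O(1)=\frac nH\cdot\frac{b\alpha}4+O(1).
$$

Lemma 5 and the ergodic theorem for the walk now give, with a blind decoder,

$$
R_{\rm cl}(b)\ge\bar g+\frac1H\Big(\frac{b\alpha}8-\frac{Cb^2}H-\ln2\Big)-\frac C{b^2}. \tag{14}
$$

*Comparison.* Put $r=b^2/B\ge1/\kappa$. Subtracting (13) from (14),

$$
H\big(R_{\rm cl}(b)-R_{\rm ca}(B)\big)\ge(c\gamma-C\gamma^2)\,r-C-\frac C{\gamma^2r}.
$$

Fix $\gamma$ so that $C\gamma^2\le c\gamma/2$. For small $\kappa$ the right side is then at least $c\gamma r/4$. Dividing by $H\le2B/\gamma^2$, and decreasing $\kappa$ if necessary, completes the proof. ∎

The causal scheme here knows the traffic law, and its decoder may know the trace. The gap is therefore due to causality alone. Away from the endpoints, the marginal value of time $\theta_j$ is a martingale, so a full or empty buffer is profitable only if the next step is known.

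### C. Achievability under Gaussian jitter

**Theorem 3 (Gaussian jitter).** Under Assumption 2, fix $0<d_-\le d_+<\infty$. There is $K=K(\sigma,d_-,d_+)$ such that every host with all IPDs in $[d_-,d_+]$ satisfies, for $1\le b\le B$,

$$
R_{\rm ca}(B)\ge R_{\rm cl}(b)-K(b/B)^2,\qquad\text{and}\qquad R_{\rm ca}(B)\ge R_{\rm cl}(b)\ \text{ if }B\ge Kb^2 .
$$

The host need not be stationary. Given the rate, the causal code does not depend on the law of the host.

*Proof.* By (10), $R_{\rm cl}(b)\le g(d_+)$. Enlarging $K$ therefore handles bounded $B$, and we may assume that $L=\lfloor B/(6d_+)\rfloor$ is large.

Frames now consist of $L$ packets. Let $a_j$ be the mean host IPD in frame $j$, and put

$$
\bar a_j=\frac{a_j+a_{j+1}}2,\qquad h_j=|a_{j+1}-a_j|,\qquad\tau_j=\frac{t_{jL}+t_{(j+1)L}}2+3Ld_+ .
$$

The time $\tau_j$ is the target for the end of frame $j$, and $\tau_j-\tau_{j-1}=L\bar a_j$. Write $\varepsilon_j=s_{jL}-\tau_j$.

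*The code.* A mode assigns to each complete frame $j\ge2$ a mean $\mu_j\in L^{-1/2}\mathbb Z\cap[d_-/2,2d_+]$. With $\mu_1=0$, its weight is

$$
\prod_{j\ge2}\tfrac13\,2^{-\sqrt L\,|\mu_j-\mu_{j-1}|}.
$$

These weights sum to at most one. For each message, frame and grid mean $\mu$, draw an independent segment from $P_\mu^L$, conditioned on its sum being within $C_1\sqrt L$ of $L\mu$. For a large constant $C_1$, this condition has probability at least $\frac12$ by Chebyshev's inequality. Words are concatenations of segments.

The embedder releases all of frame $1$ at time $\tau_1$, so $\varepsilon_1=0$. For $j\ge2$, it takes $\mu_j$ to be the grid point nearest to $\bar a_j-\varepsilon_{j-1}/L$ and sends the corresponding segment. By induction $|\varepsilon_j|\le(C_1+1)\sqrt L$, and $\mu_j$ stays in the permitted range. For large $L$ it follows that

$$
s_{(j-1)L}\ge t_{(j+1)L},\qquad s_{jL}\le t_{(j-1)L}+6Ld_+ .
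$$

The first inequality shows that frames $j$ and $j+1$ have arrived when $\mu_j$ is chosen. So the rule is causal and all dwells are nonnegative. The second bounds every dwell by $B$.

*Its value.* Tangents lie above $g$. The tangents in frame $j$ therefore sum to at least

$$
Lg\Big(\bar a_j+\frac{\varepsilon_j-\varepsilon_{j-1}}L\Big)\ge Lg(\bar a_j)+g'(\bar a_j)(\varepsilon_j-\varepsilon_{j-1})-C .
$$

After summation by parts, the linear terms cost at most $C\sqrt L\sum_jh_j+O(1)$. The weight and the conditioning cost at most $\sum_j(C+C\sqrt L\,h_j)+O(1)$. By Lemma 4(b), $g(\bar a_j)\ge\frac12(g(a_j)+g(a_{j+1}))+ch_j^2$. Absorbing the terms in $\sqrt L\,h_j$, the value (11) is always at least

$$
\sum_j\big[Lg(a_j)+cLh_j^2-C\big]-O(1). \tag{15}
$$

*The clairvoyant bound.* Fix a trace, and let $V_n$ be the supremum of $I(X^n;Y^n)$ over random schedules with budget $b$. Apply (10) with mean $a_j$ on frame $j$. By summation by parts, the tangents sum to at most $\sum_j[Lg(a_j)+Cbh_j]+O(1)$.

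To bound the divergence, take $\lfloor L/q\rfloor$ disjoint stretches of $q=\lceil C_2b^2\rceil$ consecutive packets in each frame. On a stretch, $|\sum(x_i-d_i)|\le b$. Consider the event $|\sum(y_i-d_i)|\le\sigma\sqrt q$, and let $G$ be standard normal. Under the true output law, the event has probability at least

$$
\mathbb P\big(|G|\le1-b/(\sigma\sqrt q)\big).
$$

Under $Q_{a_j}^q$, Lemma 4(c) and the Berry–Esseen theorem bound its probability by

$$
\mathbb P\big(|G|\le\sigma/\sqrt{\sigma^2+c}\big)+C/\sqrt q .
$$

For large $C_2$, the first bound exceeds the second by a positive constant. By Pinsker's inequality, each stretch has divergence at least $c$. Divergence from a product law is superadditive over disjoint sets of coordinates, so

$$
V_n\le\sum_j\big[Lg(a_j)+Cbh_j-c\lfloor L/q\rfloor\big]+O(1). \tag{16}
$$

*Comparison.* Each term of (16) exceeds the corresponding term of (15) by at most

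$$
Cbh_j-cLh_j^2+C-c\lfloor L/q\rfloor\le\frac{Cb^2}L+C-c\lfloor L/q\rfloor .
$$

This is nonpositive if $L\ge C_3b^2$, for a large constant $C_3$. Otherwise it is at most $Cb^2/L$. So on every trace the value is at least $V_n-Kn(b/B)^2-O(1)$. If $B\ge Kb^2$, it is at least $V_n-O(1)$.

Finally, suppose a clairvoyant scheme achieves rate $R$. Its error probability given the host tends to zero in probability. By Fano's inequality, $V_n\ge nR-o(n)$ with probability tending to one. Lemma 5 completes the proof. ∎

### D. The resulting law

Define the *price of causality* by

$$
\Pi(b,B)=\sup_{\rm hosts}\ \max\{0,\ R_{\rm cl}(b)-R_{\rm ca}(B)\}.
$$

Under Assumption 1, the supremum is over all hosts. Under Assumption 2, it is over hosts with IPDs in a fixed interval $[d_-,d_+]\subset(0,\infty)$ that contains $[2,3]$. By a choice of time unit, this covers every interval with $d_+\ge1.5\,d_-$.

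**Corollary 1.** In both settings there are constants $\kappa,K>0$ such that

$$
\kappa\Big(\frac bB\Big)^2\le\Pi(b,B)\le K\Big(\frac bB\Big)^2\quad\text{for }b\le B\le\kappa b^2,\qquad \Pi(b,B)=0\quad\text{for }B\ge Kb^2 .
$$

The least $B$ with $\Pi(b,B)=0$ is $\Theta(b^2)$ as $b\to\infty$.

*Proof.* The lower bound is Theorem 2, and the Gaussian upper bounds are Theorem 3. Under Assumption 1, a clairvoyant rate $R$ is achievable only if $N_b(\mathbf t)\ge e^{nR}/2$ with probability tending to one. Applying Theorem 1 to the first $n$ packets then gives the upper bounds. The last claim follows from the two displayed ranges. ∎

## VI. Conclusion

We compared causal flow watermarking with a scheme that knows the traffic in advance. On a slotted channel with arbitrary traffic, and under Gaussian IPD jitter with host IPDs in a fixed, sufficiently wide range, extra delay reduces the worst-case loss as $(b/B)^2$. The loss vanishes at a budget of order $b^2$, and no smaller order suffices for all hosts. On the slotted channel, QIM on packet counts together with enumerative placement attains the upper bounds on every individual trace.

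These results are scaling laws. The constant $K$ produced by the proofs is far too large to guide a deployment, and we report no experiments. The barrier is a worst-case statement whose host depends on the two budgets, so particular traffic may need much less delay. The slotted scheme needs a shared clock, and the Gaussian scheme uses a random codebook.

It remains open to find the sharp constants and to remove the bounds on the IPDs under Gaussian jitter. It is also open whether the quadratic threshold persists under packet loss or an invisibility requirement.
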